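\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{mathtools,amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Incremental Exponential Stabilization of Switched Systems: Memory can be necessary.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete-time switched linear system that is exponentially stabilizable under arbitrary switching by a controller with memory is known to be stabilizable by static state feedback. With memory, one can always obtain in addition that the distance between any two solutions decays exponentially, in proportion to its initial value. We prove that static feedback cannot always do this. There is an open set of stabilizable systems with two states, one input and four modes for which no static mode-independent stabilizing feedback, linear or not, has this incremental property. A larger example with two modes also excludes mode-dependent feedback. For mode-independent feedback and an arbitrary finite number of modes, we then determine how small the optimal decay rate must be to guarantee that memory can be dropped. The threshold is $1/2$ for one input, is asymptotic to $1/\sqrt m$ for $m$ inputs, and is asymptotic to $1/\sqrt n$ for $n$ states, the other dimension being unrestricted in each case.
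\end{abstract}

\end{frontmatter}

\section{Introduction}

A switched linear system evolves according to one of finitely many linear modes, selected at each time by a switching signal. When this signal is arbitrary, one controller has to cope with every sequence of modes. Static linear gains are then known to be insufficient for stabilization, see~\citep{BlaMeg99,BlaMiaSav07}.

There are two remedies. The first keeps the controller linear and gives it memory of the past modes, which is possible for every stabilizable system~\citep{ADG25}. The second keeps the controller static and lets it be nonlinear. \citet{ADG26} proved that the second remedy always works too: if some controller with unlimited memory stabilizes the system, so does a static feedback that is homogeneous of degree one. The situation is different when the mode is unknown but constant, since then dynamic feedback can be required~\citep{SHW26}.

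The two remedies do not come with the same guarantees. An exponentially stable linear closed loop is \emph{incrementally} exponentially stable: a small change of the initial state causes a proportionally small, decaying change of the solution. Properties of this kind underlie contraction analysis and the uniqueness of steady-state responses, see~\citep{LohSlo98,Ang02,RWM13,ForSep14}. For a nonlinear closed loop they do not follow from stability of the origin. It is therefore natural to ask whether the theorem of~\citet{ADG26} can be strengthened:

\textit{Does every stabilizable switched linear system admit a static stabilizing feedback whose closed loop is incrementally exponentially stable?}

We show that it does not, and we measure the failure. For each $N\ge2$ we give a system with two states, one input and $N+2$ modes that is stabilized by a linear controller with one bit of memory. Under every continuous static mode-independent stabilizing feedback, its worst-case sensitivity to the initial state after $k$ steps is at least $(2N/3)^k$. Exponential growth persists under small perturbations of the matrices. Its rate is inversely proportional to the stability margin of the one-bit controller, and in fixed dimension no system is worse by more than a constant factor. We derive from this family a two-mode system for which static mode-dependent feedback fails as well.

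We then ask what margin makes memory unnecessary in the mode-independent case. Let $\rho$ be the optimal decay rate, studied in~\citep{HuShenLee17,PAG26}. The latter paper shows that a static linear gain suffices when $\rho=0$. A theorem of~\citet{KadSno71} readily extends this to $\rho<\max\{1/\sqrt n,1/(1+\sqrt m)\}$, for $n$ states and $m$ inputs. We prove that, when the number of modes is not restricted, this condition is sharp up to an absolute constant even among \emph{all nonlinear} static feedbacks. If one of $n,m$ is also unrestricted, it is asymptotically exact in the other.

The closest earlier negative results that we know of are those of~\citet{BlaMeg99} and~\citet{BlaMiaSav07}, which exclude linear feedback. Excluding incrementally stabilizing feedback is strictly stronger than excluding static linear gains (Remark~\ref{rem:strict}). The obstruction used here resembles one noted for control contraction metrics by~\citet{ManSlo17}: the required differential gains need not be the derivatives of a single function. The main task is to show that no nonlinear feedback can keep all solutions away from the states where its derivative is wrong.

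\subsection{Organization and notation}

Section~\ref{sec:prel} contains the definitions and the basic tools. Section~\ref{sec:main} presents the counterexamples and the sharp thresholds. Section~\ref{sec:conc} lists what remains open.

\textbf{Notation:} The set $\N$ contains $0$, and $\Sigma^\omega$ is the set of sequences in a finite alphabet $\Sigma$. The Euclidean, sum and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $e_j$ is the $j$th coordinate vector. A map $\Phi$ is \emph{homogeneous} if $\Phi(tx)=t\Phi(x)$ for all $x$ and all $t\in\R$. We write $\sat(t)=\max\{-1,\min\{1,t\}\}$.

\section{Preliminaries}\label{sec:prel}

\subsection{Definitions and incremental stabilizability notions}

Given a finite alphabet $\Sigma$ and a family $\cF=\{(A_i,B_i)\}_{i\in\Sigma}$ in $\R^{n\times n}\times\R^{n\times m}$, consider
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\quad k\in\N,
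\end{equation}
with $\sigma\in\Sigma^\omega$ arbitrary. A \emph{controller with memory} computes $u(k)$ as any function of $x(0),\dots,x(k)$ and $\sigma(0),\dots,\sigma(k-1)$. A \emph{static feedback} has the form $u(k)=\Phi(x(k))$, and we then put $f_i(x):=A_ix+B_i\Phi(x)$. A \emph{static mode-dependent feedback} has the form $u(k)=\Phi_d(\sigma(k),x(k))$. No regularity is assumed. The closed-loop solution starting at $x$ is denoted by $\phi(k,\sigma,x)$.

\begin{defn}
The \emph{sensitivity} of a closed loop at time $k$ is
\[
S_k:=\sup_{\sigma\in\Sigma^\omega}\ \sup_{x\ne x'}\frac{\|\phi(k,\sigma,x)-\phi(k,\sigma,x')\|}{\|x-x'\|}\in[0,\infty].
\]
The closed loop is \emph{uniformly exponentially stable} (UES), and the controller is \emph{stabilizing}, if for some $M>0$ and $\gamma\in(0,1)$
\begin{equation}\label{eq:ues}
\|\phi(k,\sigma,x)\|\le M\gamma^k\|x\|\quad\text{for all }k,\sigma,x.
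\end{equation}
It is \emph{incrementally UES} ($\delta$UES) if $M$ and $\gamma$ can be chosen so that, in addition, $S_k\le M\gamma^k$ for all $k$.
\end{defn}

\begin{defn}
System~\eqref{eq:sys} is called
\begin{enumerate}[leftmargin=0.7cm]
\item[(1)] IFS if some static feedback makes it UES;
\item[(2)] $\delta$IFS if some static feedback makes it $\delta$UES;
\item[(3)] $\delta$DFS if some static mode-dependent feedback makes it $\delta$UES;
\item[(4)] $\delta$IFS$_m$ if some controller with memory makes it $\delta$UES.
\end{enumerate}
Its \emph{optimal rate} $\rho(\cF)$ is the infimum of all $\gamma>0$ for which~\eqref{eq:ues} holds for some $M$ and some controller with memory.
\end{defn}

The acronyms IFS and DFS, for mode-independent and mode-dependent feedback stabilizability, are those of~\citet{ADG26}. The next lemma is obtained by applying the proof of their main theorem to the pairs $(A_i/\gamma,B_i/\gamma)$.

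\begin{lem}\label{lem:norm}
For every $\gamma>\rho(\cF)$ there is a norm $V$ on $\R^n$ with
\begin{equation}\label{eq:clf}
\min_{u\in\R^m}\max_{i\in\Sigma}V(A_ix+B_iu)\le\gamma V(x),\quad x\in\R^n.
\end{equation}
\end{lem}

Conversely,~\eqref{eq:clf} implies $\rho(\cF)\le\gamma$. In particular, the system is IFS if and only if $\rho(\cF)<1$.

Every IFS system is $\delta$IFS$_m$, by the superposition argument of~\citep{ADG25,ADG26}. Indeed, let $\Phi$ be stabilizing, with solutions $\phi$, and apply the input
\[
u(k)=\textstyle\sum_{j=1}^n x_j(0)\,\Phi(\phi(k,\sigma,e_j)),
\]
which depends only on $x(0)$ and the past modes. The resulting solution $\sum_jx_j(0)\phi(k,\sigma,e_j)$ is linear in $x(0)$, so that $S_k\le\sqrt n\,M\gamma^k$.

\begin{rem}\label{rem:cont}
Projecting $\Phi$ onto the orthogonal complement of $\bigcap_i\ker B_i$ does not change the closed loop. After this projection, $S_1<\infty$ implies that $\Phi$ is Lipschitz. To show that a system is not $\delta$IFS, it therefore suffices to prove that $S_k\to\infty$ for every \emph{continuous} stabilizing $\Phi$. This also shows that no static stabilizing feedback makes all the maps $f_i$ nonexpansive in a common distance that is bi-Lipschitz equivalent to the Euclidean one.
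\end{rem}

\subsection{Two elementary tools}

The first tool turns stability into pointwise bounds on a feedback that need not be homogeneous.

\begin{lem}\label{lem:scalar}
If $g:\R\to\R$ is continuous and all solutions of $z^+=g(z)$ tend to $0$, then $g(z)<z$ for all $z>0$.
\end{lem}
\begin{pf}
There is no positive fixed point, so $g(z)-z$ has constant sign on $(0,\infty)$. If this sign were positive, the solutions with $z(0)>0$ would increase.\hfill$\square$
\end{pf}

The second is a form of the horseshoe count of one-dimensional dynamics, see~\citep{MisSzl80}. We say that a continuous real function \emph{traverses} $[s,s']$ on a compact interval $J$ if it maps $J$ into $[s,s']$, the left endpoint to $s$ and the right endpoint to $s'$. Suppose that a continuous function on a compact interval starts at or below $s_0$ and ends at or above $s_r$, where $s_0<\dots<s_r$. Then it traverses the intervals $[s_{l-1},s_l]$ on subintervals with disjoint interiors. To see this, take the first visit to $s_l$ and the last visit to $s_{l-1}$ before it.

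Given sets $C_k\subset\R^n$ with subsets $E_k^-,E_k^+$ at positive distance, for $k\in\N$, a \emph{$k$-crossing} is a continuous path in $C_k$ from $E_k^-$ to $E_k^+$.

\begin{lem}\label{lem:cross}
Suppose that, for every $k$, the domain of every $k$-crossing $\xi$ contains $h_k\ge1$ intervals with disjoint interiors, on each of which $f_i\circ\xi$ is a $(k+1)$-crossing for some $i\in\Sigma$. If a line segment of length $\ell$ is a $0$-crossing, then
\[
S_k\ge h_0\cdots h_{k-1}\,\dist(E_k^-,E_k^+)/\ell,\quad k\in\N.
\]
\end{lem}
\begin{pf}
By induction, the segment contains $h_0\cdots h_{k-1}$ non-overlapping subsegments, each of which is mapped to a $k$-crossing by $\phi(k,\sigma,\cdot)$ for some $\sigma$. One of them has length at most $\ell/(h_0\cdots h_{k-1})$. Its endpoints are sent, by the same signal, into $E_k^-$ and $E_k^+$.\hfill$\square$
\end{pf}

\section{Main results}\label{sec:main}

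\subsection{Systems that need memory}

For an integer $N\ge2$, let $\cF_N$ be the system with state $x=(p,z)\in\R^2$, scalar input $u$ and modes $+,-,1,\dots,N$ given by
\begin{align}
\text{mode }\pm:\quad&x^+=\frac{36Nz\pm2u}{36N+1}\,(\pm1,\,1),\label{eq:pm}\\
\text{mode }j:\quad&x^+=\tfrac23\big(4N(p-u)-\beta_jz,\ z\big),\label{eq:j}
\end{align}
where $\beta_j:=4j-2N-2$. The modes~\eqref{eq:pm} constrain the values of a static feedback on two rays, and force its average slope in $p$ between these rays to be less than $1/2$. The modes~\eqref{eq:j} stretch differences in $p$ unless that slope is close to $1$. The shifts $\beta_j$ bring the stretched pieces back between the rays.

\begin{thm}\label{thm:planar}
Let $N\ge2$ and $\gamma_N:=36N/(36N+1)$.
\begin{enumerate}[leftmargin=0.7cm]
\item[(A)] The controller that sets $u(k)=0$ if $k\ge1$ and $\sigma(k-1)\in\{+,-\}$, and $u(k)=p(k)$ otherwise, makes $\cF_N$ $\delta$UES with rate $\gamma_N$. In particular, $\cF_N$ is IFS.
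\item[(B)] Every continuous static feedback that stabilizes $\cF_N$ has $S_k\ge(2N/3)^k$ for all $k$. In particular, $\cF_N$ is not $\delta$IFS.
\item[(C)] For each $\eta\in(0,2/3)$, every system whose matrices are sufficiently close to those of $\cF_N$ is IFS, and each of its continuous static stabilizing feedbacks has $S_k\ge(N\eta)^k$ for all $k$.
\end{enumerate}
\end{thm}
\begin{pf}
\emph{Item (A).} If $k\ge1$ and $\sigma(k-1)\in\{+,-\}$, put $U(k)=|z(k)|$. In this case $|p|=|z|$ and $u=0$. Otherwise put $U(k)=|z(k)|+|p(k)|/(18N)$. In this case $u=p$. In both cases, a mode $\pm$ gives
\[
U(k+1)=\gamma_N\,|z\pm u/(18N)|\le\gamma_NU(k).
\]
Since $|p-u|\le|z|$ and $|\beta_j|\le2N$, a mode $j$ gives
\[
U(k+1)\le\tfrac23\big(1+\tfrac{6N}{18N}\big)|z|\le\tfrac89U(k)\le\gamma_NU(k).
\]
As $U(k)$ lies between two fixed positive multiples of $\|x(k)\|$, we obtain~\eqref{eq:ues} with rate $\gamma_N$. For fixed $\sigma$ the closed loop is linear, so $S_k$ obeys the same bound.

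\emph{Item (B).} Let $\Phi$ be continuous and stabilizing. The line $\R(\pm1,1)$ is invariant under $f_\pm$. Applying Lemma~\ref{lem:scalar} to the coordinate $z$ on these lines gives
\begin{equation}\label{eq:values}
\Phi(z,z)<z/2,\quad\Phi(-z,z)>-z/2\quad\text{for }z>0.
\end{equation}
Define $y(x):=4N(p-\Phi(x))/z$ for $z>0$. By~\eqref{eq:values}, we have $y<-2N$ where $p=-z$, and $y>2N$ where $p=z$. Let
\[
C_k=\{|p|\le z,\ z\ge(2/3)^k\},\quad E_k^\pm=C_k\cap\{p=\pm z\}.
\]
Along any $k$-crossing, $y$ traverses each of the $N$ disjoint intervals $[\beta_j-1,\beta_j+1]\subset[-2N,2N]$. Under mode $j$,
\begin{equation}\label{eq:ratio}
z^+/z=2/3,\qquad p^+/z^+=y(x)-\beta_j.
\end{equation}
Hence $f_j$ maps the $j$th piece to a $(k+1)$-crossing. Lemma~\ref{lem:cross}, with $h_k=N$, $\ell=2$ and $\dist(E_k^-,E_k^+)=2(2/3)^k$, yields the bound. The last assertion follows from Remark~\ref{rem:cont}.

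\emph{Item (C).} Take a norm satisfying~\eqref{eq:clf} for $\cF_N$ with $\gamma<1$. Since $B_+\ne0$, the minimizing inputs are bounded by a constant times $\|x\|$. The same inputs therefore contract this norm for all nearby systems, which are thus IFS.

Now let $(A_i,B_i)$ be nearby matrices. For $\cF_N$ itself, $\det(I-A_\pm)=1-\gamma_N$ and $(I-A_\pm)^{-1}B_\pm=\pm2(\pm1,1)$. For the nearby system we thus have $\det(I-A_\pm)>0$ and
\[
g_\pm:=(I-A_\pm)^{-1}B_\pm=(t_\pm,1)/u_\pm,
\]
with $t_\pm$ close to $\pm1$ and $u_\pm$ close to $\pm1/2$. We claim that every continuous stabilizing $\Phi$ satisfies, for $z>0$,
\begin{equation}\label{eq:values2}
\Phi(t_+z,z)<u_+z,\qquad\Phi(t_-z,z)>u_-z.
\end{equation}
We use the following congruence, see~\citep{Dol83}. If $f$ is a continuous self-map of $\R^n$, $q$ is prime, and $0$ is an isolated fixed point of $f$ and of the iterate $f^q$, then their fixed point indices at $0$ are congruent modulo $q$.

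Fix one of the modes $\pm$ and drop the subscript. By UES, $\|f^q(x)\|\le\|x\|/2$ for all large $q$. Then $0$ is the only fixed point of $f^q$ and of $f$, and $f^q$ has index $1$ there. Since $q$ can be any large prime, $f$ also has index $1$. This means that
\[
x-f(x)=(I-A)\big(x-g\Phi(x)\big)
\]
has local degree $1$ at $0$. Because $\det(I-A)>0$, so does $x-g\Phi(x)$. In a basis $(g,g')$, the latter map is the case $\alpha=1$ of the homotopy
\[
(s,t)\mapsto\big(s-\Phi(sg+\alpha tg'),\ t\big),\quad\alpha\in[0,1],
\]
whose maps vanish only at the origin. Taking $\alpha=0$, the scalar function $s-\Phi(sg)$ has degree $1$ at its only zero $s=0$, so it has the sign of $s$. The choice $s=u_\pm z$ gives~\eqref{eq:values2}.

Let $C_k=\{t_-z\le p\le t_+z,\ z\ge\eta^k\}$ and $E_k^\pm=C_k\cap\{p=t_\pm z\}$. In a small neighborhood of $\cF_N$ we have $|t_\pm\mp1|\le1/4$, and~\eqref{eq:values2} gives $\pm y>2N-1/2$ on $E_k^\pm$. Along a $k$-crossing, $y$ therefore traverses the $N$ disjoint intervals $[\beta_j-3/2,\beta_j+3/2]$.

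On these pieces $|p|\le2z$ and $|\Phi(x)|\le3z$, whatever $\Phi$ is. Comparing with~\eqref{eq:ratio}, we can thus shrink the neighborhood, independently of $\Phi$, so that on the $j$th piece mode $j$ gives
\[
z^+\ge\eta z,\qquad|p^+/z^+-(y-\beta_j)|\le1/4.
\]
Then $p^+/z^+$ traverses $[t_-,t_+]$ on a subinterval, which gives a $(k+1)$-crossing. Lemma~\ref{lem:cross} applies with $h_k=N$, $\ell=t_+-t_-$ and $\dist(E_k^-,E_k^+)\ge\ell\eta^k$.\hfill$\square$
\end{pf}

With $N=2$ and $\eta>1/2$, Item~(C) gives an open set of four-mode systems that are $\delta$IFS$_m$ but not $\delta$IFS.

Under a stabilizing feedback all solutions still tend to the origin, so the separation of nearby solutions is transient. An arbitrarily small constant disturbance makes it permanent.

\begin{cor}[Constant disturbances]
Let $\Phi$ be a continuous static feedback that stabilizes $\cF_N$, and let $d_0>0$. Then $x^+=f_1(x)+(0,d_0)$ has at least three equilibria or an unbounded solution. Under the controller of Theorem~\ref{thm:planar}(A), the same mode and disturbance give a globally exponentially stable equilibrium.
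\end{cor}
\begin{pf}
The line $z=3d_0$ is invariant. On it, $t=p/z$ obeys $t^+=\psi(t):=\frac23\big(y(tz,z)+2N-2\big)$. By~\eqref{eq:values}, $\psi(-1)<-1$ and $\psi(1)>1$, so $\psi$ has a fixed point in $(-1,1)$. If it has none in $(1,\infty)$, the solution starting at $t=1$ increases without bound. The half-line $(-\infty,-1)$ is treated in the same way. Finally, for $u=p$ the loop is affine with eigenvalues $0$ and $2/3$.\hfill$\square$
\end{pf}

Knowledge of the current mode does not replace memory either.

\begin{cor}[Mode-dependent feedback]
There is a system with $22$ states, one input and two modes that is IFS, hence $\delta$IFS$_m$, but not $\delta$DFS.
\end{cor}
\begin{pf}
Number the modes of $\cF_2$ from $1$ to $4$ and put $T_i=[A_i\ B_i]$. The new state consists of blocks $w_1,\dots,w_4\in\R^3$ and $x_1,\dots,x_5\in\R^2$. Mode $\ma$ sets
\[
w_1^+=(x_5,u),\qquad x_1^+=\textstyle\sum_{i=1}^4T_iw_i,
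\]
and sets all other blocks to zero. Mode $\mb$ ignores the input and shifts both registers: $w_1^+=0$, $w_{l+1}^+=w_l$, $x_1^+=0$, $x_{l+1}^+=x_l$.

Let $V$ and $\gamma<1$ satisfy~\eqref{eq:clf} for $\cF_2$. The matrices $T_i$ have trivial common kernel, so
\[
\textstyle\sum_lV(x_l)+\gamma^{-1/2}\sum_l\max_iV(T_iw_l)
\]
is a norm. Choose $u$ as a minimizer in~\eqref{eq:clf} at $x=x_5$. Then mode $\ma$ multiplies this norm by at most $\sqrt\gamma$. Mode $\mb$ does not increase it, and five consecutive occurrences of $\mb$ annihilate the state. Hence the system is IFS.

Suppose that $\Phi_d$ makes it $\delta$UES. Let $\iota(x)$ be the state with $x_5=x$ and all other blocks zero, and put $\Phi(x):=\Phi_d(\ma,\iota(x))$. This map is Lipschitz because $S_1<\infty$. The word $\ma\,\mb^{i-1}\ma\,\mb^4$, read from left to right, sends $\iota(x)$ to $\iota(A_ix+B_i\Phi(x))$. Indeed, the input chosen at the second $\ma$ is shifted out by $\mb^4$. Thus $\Phi$ stabilizes $\cF_2$ with bounded sensitivities, which contradicts Theorem~\ref{thm:planar}(B).\hfill$\square$
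\end{pf}

\subsection{What static feedback can guarantee}

The next result gives the upper bounds against which the examples are measured. We use the theorem of~\citet{KadSno71}: every $r$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt r$.

\begin{prop}\label{prop:upper}
Consider system~\eqref{eq:sys}.
\begin{enumerate}[leftmargin=0.7cm]
\item[(A)] If $(1+\varepsilon)\rho(\cF)<1$ with $\varepsilon\in(0,1]$, then some Lipschitz homogeneous static feedback is stabilizing and has $S_k\le M(2n/\varepsilon)^k$ for some $M$ and all $k$.
\item[(B)] If $\rho(\cF)<\max\{1/\sqrt n,\,1/(1+\sqrt m)\}$, then some static linear feedback makes the system $\delta$UES.
\end{enumerate}
\end{prop}
\begin{pf}
After discarding redundant inputs we may assume $\bigcap_i\ker B_i=\{0\}$. Choose $\gamma>\rho(\cF)$ satisfying the same strict inequality as $\rho(\cF)$, and take $V$ from Lemma~\ref{lem:norm}. Then
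\[
W(x,u):=\max\big\{V(x),\ \gamma^{-1}\max_iV(A_ix+B_iu)\big\}
\]
is a norm on $\R^{n+m}$, and $\min_uW(x,u)=V(x)$.

\emph{Item (A).} Let $s(x)=(x,u(x))$, where $u(x)$ is the minimizer of $W(x,\cdot)$ of least Euclidean norm. The map $u(\cdot)$ is homogeneous. It is Borel, being the pointwise limit as $r\to\infty$ of the minimizers of $W(x,u)+\|u\|^2/r$, which are continuous in $x$.

For $x\ne0$, average $s$ over the $V$-ball $D_x$ with center $x$ and radius $\varepsilon V(x)$. By symmetry, the average has the form $\bar s(x)=(x,\Phi(x))$. With $\Phi(0)=0$, the map $\Phi$ is homogeneous. We have $W(\bar s(x))\le(1+\varepsilon)V(x)$, so $V(f_i(x))\le\gamma(1+\varepsilon)V(x)$ and $\Phi$ is stabilizing.

Let $0<V(x')\le V(x)$, $\Delta=V(x-x')$ and $r=\varepsilon V(x)$. If $\Delta<r$, both $D_x$ and $D_{x'}$ contain the ball with center $x'$ and radius $r-\Delta$. The uniform densities on $D_x$ and $D_{x'}$ then differ in $L^1$ by at most
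\[
2\big(1-(1-\Delta/r)^n\big)\le2n\Delta/r.
\]
The last bound is trivial if $\Delta\ge r$. As $W\circ s\le(1+\varepsilon)V(x)$ on both balls,
\[
W(\bar s(x)-\bar s(x'))\le2n(1+\varepsilon)\Delta/\varepsilon,
\]
and this also holds for $x'=0$. Hence $\Phi$ is Lipschitz, and each $f_i$ has Lipschitz constant at most $2n/\varepsilon$ in the norm $V$.

\emph{Item (B).} Let $\pi(x,u)=x$. Its adjoint $\pi^*$ is an isometric embedding for the dual norms of $V$ and $W$. If $P$ is a projection of norm at most $\sqrt n$ onto the range of $\pi^*$, the adjoint of $(\pi^*)^{-1}P$ is a right inverse of $\pi$ of norm at most $\sqrt n$.

If instead $P$ is a projection of norm at most $\sqrt m$ onto $\ker\pi$, then $(I-P)(x,u)$ does not depend on $u$. It defines a right inverse of $\pi$ of norm at most $1+\sqrt m$.

Write the better of these right inverses as $x\mapsto(x,Kx)$. Every $A_i+B_iK$ then has $V$-norm at most $\gamma\min\{\sqrt n,1+\sqrt m\}<1$.\hfill$\square$
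\end{pf}

By Item~(B), scalar systems never need memory, so the dimension in Theorem~\ref{thm:planar} is minimal. Item~(A) shows that its growth rate has the right order. Given $\varepsilon<1/72$, let $N$ be the largest integer with $36N\varepsilon<1$. Then $(1+\varepsilon)\rho(\cF_N)<1$ and $2N/3>1/(54\varepsilon)-1$. For the worst planar system with $(1+\varepsilon)\rho<1$, the best growth rate of $S_k$ under continuous static stabilizing feedback thus lies between $1/(54\varepsilon)-1$ and $4/\varepsilon$.

\begin{rem}\label{rem:strict}
A system can be $\delta$IFS without admitting a stabilizing static linear gain. Keep the modes~\eqref{eq:pm} and replace~\eqref{eq:j} by the single mode $x^+=(4N(p-u),0)$. The proof of Theorem~\ref{thm:planar}(A) still applies. A stabilizing gain $u=k_1p+k_2z$ would have $k_1<1/2$ by~\eqref{eq:values}, which makes the new mode unstable. On the other hand, every matrix $[A_i\ B_i]$ now has rank one. After one step, any two solutions with the same signal lie on a common line through the origin, and a homogeneous closed loop acts linearly on such lines. The feedback of Proposition~\ref{prop:upper}(A) therefore makes this system $\delta$UES.
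\end{rem}

\subsection{Sharp thresholds}

In view of Remark~\ref{rem:strict}, one might hope that nonlinear feedback allows a much weaker hypothesis in Proposition~\ref{prop:upper}(B). To show that it does not, define
\[
\theta(n,m):=\inf\{\rho(\cF)\mid\cF\text{ is not }\delta\text{IFS}\},
\]
where $\cF$ ranges over the systems with $n$ states, $m$ inputs and any finite number of modes.

\begin{thm}\label{thm:threshold}
There is an absolute constant $C$ such that, for all $n,m\ge1$,
\begin{equation}\label{eq:order}
\max\Big\{\frac1{\sqrt n},\frac1{1+\sqrt m}\Big\}\le\theta(n,m)\le\frac{C}{\sqrt{\min\{n,m\}}}.
\end{equation}
Moreover:
\begin{enumerate}[leftmargin=0.7cm]
\item[(A)] $1/2\le\theta(n,1)\le n/(2n-2)$ for all $n\ge3$;
\item[(B)] $\sqrt n\,\inf_m\theta(n,m)\to1$ as $n\to\infty$;
\item[(C)] $\sqrt m\,\inf_n\theta(n,m)\to1$ as $m\to\infty$.
\end{enumerate}
\end{thm}

The proof rests on two lemmas. The first converts an obstruction for linear maps into a system that defeats every static feedback. Its first step uses the principle that a Lipschitz right inverse yields a linear one, which comes from Banach space theory, see~\citep{Lin64,GodKal03}.

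\begin{lem}\label{lem:transfer}
Let $Q=[v_1\cdots v_\nu]\in\R^{d\times\nu}$ have rank $d<\nu$, and let $\lambda>1$. Suppose that for every matrix $R$ with $QR=I$, and every $b\in\ker Q$ with $\|b\|_1\le\lambda-1$, there are an index $j$ and a vector $c\in\R^\nu$ such that
\begin{equation}\label{eq:hyp}
\|c\|_\infty\le1,\qquad|c^\top b|\le1,\qquad c^\top Rv_j>\lambda.
\end{equation}
Then $\theta(d+1,\nu-d)\le1/\lambda$.
\end{lem}
\begin{pf}
Equip $\R^d$ with the norm $|a|_Q:=\min\{\|w\|_1\mid Qw=a\}$, for which $|v_j|_Q\le1$. Let $\cW$ be the set of all maps $w:\R^d\to\R^\nu$, continuous or not, such that for all $a$
\begin{equation}\label{eq:W}
Qw(a)=a,\qquad\|w(a)\|_1+1\le\lambda(|a|_Q+1).
\end{equation}
This set is nonempty. By Tychonoff's theorem it is compact in the topology of pointwise convergence.

A \emph{test} is a tuple $\tau=(a,a',c,s,s')$ with $a\ne a'$ in $\R^d$, $\|c\|_\infty\le1$, $-1<s<s'<1$ and
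\[
s'-s>\lambda\ell_\tau,\qquad\text{where }\ell_\tau:=|a'-a|_Q.
\]
It \emph{catches} $w$ if $c^\top w(a)<s$ and $c^\top w(a')>s'$. The maps caught by a given test form an open set.

\emph{Step 1: finitely many tests catch all of $\cW$.} By compactness, it suffices to show that every $w\in\cW$ is caught by some test. Suppose that $w$ is not. Then $\sat(c^\top w(\cdot))$ is $\lambda$-Lipschitz with respect to $|\cdot|_Q$ whenever $\|c\|_\infty\le1$. Otherwise, a test would be obtained by placing $s$ and $s'$ just inside two saturated values that violate this bound.

For $|a|_Q<1$ we have $\|w(a)\|_1<2\lambda$. The choices $c=e_l/(2\lambda)$ therefore show that $w$ is Lipschitz near $0$. By Rademacher's theorem, there are points of differentiability $a_r\to0$, and along a subsequence $Dw(a_r)$ converges to a matrix $R$. By~\eqref{eq:W}, $QR=I$, and $b:=w(0)$ lies in $\ker Q$ with $\|b\|_1\le\lambda-1$.

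Take $j$ and $c$ as in~\eqref{eq:hyp}. After shrinking $c$ slightly, we may assume $|c^\top b|<1$. The saturation is then inactive near $0$, so $c^\top Dw(a_r)v_j\le\lambda$ for large $r$. This contradicts~\eqref{eq:hyp}.

\emph{Step 2: the system.} Fix a finite set $\cT$ of tests catching all of $\cW$, and write $\tau=(a_\tau,a'_\tau,c_\tau,s_\tau,s'_\tau)$. Let $P$ be the set of all the points $a_\tau,a'_\tau$. Choose $\mu>\lambda$ with $s'_\tau-s_\tau>\mu\ell_\tau$ for all $\tau\in\cT$. Then choose $\eta>0$ so small that, for all $\tau,\upsilon\in\cT$,
\begin{gather}
\max\{|s_\tau|,|s'_\tau|\}+\eta(|a_\upsilon|_Q+1)\le1,\label{eq:eta1}\\
h(\tau,\upsilon):=\Big\lfloor\frac{s'_\tau-s_\tau}{\eta\ell_\upsilon}\Big\rfloor\ge\frac{\mu\ell_\tau}{\eta\ell_\upsilon}.\label{eq:eta2}
\end{gather}

The state is $x=(p,z)\in\R^d\times\R$ and the input is $u\in\R^{\nu-d}$. Put $\zeta:=Gp+Hu$, where $QG=I$ and the columns of $H$ form a basis of $\ker Q$. As $u$ varies, $\zeta$ runs over all solutions of $Q\zeta=p$. For each $a\in P$ and $c\in\{-1,1\}^\nu$ we include the mode
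\begin{equation}\label{eq:first}
x^+=\frac{c^\top\zeta+z}{\lambda(|a|_Q+1)}\,(a,1).
\end{equation}
For each $\tau,\upsilon\in\cT$ and each integer $0\le l<h(\tau,\upsilon)$ we include the mode
\begin{equation}\label{eq:second}
x^+=\frac{\eta z}\lambda(a_\upsilon,1)+\frac{c_\tau^\top\zeta-s_lz}{\lambda\ell_\upsilon}\,(a'_\upsilon-a_\upsilon,0),
\end{equation}
where $s_l:=s_\tau+l\eta\ell_\upsilon\in[s_\tau,s'_\tau]$.

Let $V(x)=|p|_Q+|z|$, and choose $u$ so that $\|\zeta\|_1=|p|_Q$. Then $V(x^+)\le V(x)/\lambda$ in every mode. For~\eqref{eq:first} this is immediate, and for~\eqref{eq:second} it follows from~\eqref{eq:eta1}. The optimal rate is thus at most $1/\lambda$.

\emph{Step 3: the system is not $\delta$IFS.} Let $\Phi$ be continuous and stabilizing, and write $\zeta(x)=Gp+H\Phi(x)$. For $z>0$ and $a\in P$, put $w_z(a):=\zeta(za,z)/z$. The line $\R(a,1)$ is invariant under~\eqref{eq:first}, so Lemma~\ref{lem:scalar} gives
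\[
c^\top w_z(a)+1<\lambda(|a|_Q+1)\quad\text{for all }c\in\{-1,1\}^\nu.
\]
Hence $w_z$ satisfies~\eqref{eq:W} on $P$. Extend it outside $P$ by solutions of $Qw=a$ of least sum norm. The extension lies in $\cW$, so it is caught by a test in $\cT$.

Let $z_k=(\eta/\lambda)^k$, and let $\tau_k\in\cT$ catch $w_{z_k}$. Let $C_k$ be the segment from $z_k(a_{\tau_k},1)$ to $z_k(a'_{\tau_k},1)$, with these endpoints as $E_k^-$ and $E_k^+$. Fix $k$ and write $\tau=\tau_k$, $\upsilon=\tau_{k+1}$.

Along a $k$-crossing, $y:=c_\tau^\top\zeta(x)/z_k$ starts below $s_\tau$ and ends above $s'_\tau$. It therefore traverses the $h(\tau,\upsilon)$ intervals $[s_l,s_l+\eta\ell_\upsilon]$. On the $l$th piece, mode~\eqref{eq:second} gives
\[
x^+=z_{k+1}\big(a_\upsilon+t(a'_\upsilon-a_\upsilon),\,1\big),\qquad t=\frac{y-s_l}{\eta\ell_\upsilon},
\]
and $t$ traverses $[0,1]$. This is a $(k+1)$-crossing.

Lemma~\ref{lem:cross} thus applies with $h_k=h(\tau_k,\tau_{k+1})$. By~\eqref{eq:eta2},
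\[
h_0\cdots h_{k-1}\ge(\mu/\eta)^k\,\ell_{\tau_0}/\ell_{\tau_k}.
\]
Since $\cT$ is finite and $\dist(E_k^-,E_k^+)=z_k\|a'_{\tau_k}-a_{\tau_k}\|$, the sensitivity $S_k$ is at least a positive constant times $(\mu/\lambda)^k$. We conclude by Remark~\ref{rem:cont}.\hfill$\square$
\end{pf}

The second lemma verifies~\eqref{eq:hyp} for nearly orthogonal vectors. Such vectors, combined with a trace identity, are the classical source of large projection constants, see~\citep{Kon85}. The additional point here is the constraint involving $b$.

\begin{lem}\label{lem:frame}
Let $v_1,\dots,v_\nu$ be Euclidean unit vectors spanning $\R^d$, with $m:=\nu-d\ge1$. Suppose that $|v_i^\top v_j|\le1/(\kappa+1)$ for all $i\ne j$, where $\kappa>0$. Then $\theta(d+1,m)\le1/\lambda$ for every $\lambda>1$ such that
\[
\lambda<\min\Big\{2,\frac{\nu+\kappa m}{\nu}\Big\}\quad\text{or}\quad\lambda<\frac{\nu+\kappa m}{\nu+\kappa}.
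\]
\end{lem}
\begin{pf}
We check the hypothesis of Lemma~\ref{lem:transfer}. The vectors $c_j:=(\kappa+1)Q^\top v_j-\kappa e_j$ satisfy $\|c_j\|_\infty\le1$. If $QR=I$, then $RQ$ has trace $d$, and so
\begin{equation}\label{eq:trace}
\textstyle\sum_jc_j^\top Rv_j=(\kappa+1)\nu-\kappa d=\nu+\kappa m.
\end{equation}
Under either condition on $\lambda$, some $j$ therefore has $c_j^\top Rv_j>\lambda$. If $\lambda<2$ or $b=0$, we also have $|c_j^\top b|\le\|b\|_1\le1$, and~\eqref{eq:hyp} holds.

It remains to treat the second condition when $b\ne0$. Put $g=\sign(b)/\|b\|_1$ and $c'_j=c_j+\kappa b_jg$. Since $c_j^\top b=-\kappa b_j$ and $g^\top b=1$,
\[
(c'_j)^\top b=0,\qquad(c'_j)^\top R=c_j^\top(I-bg^\top)R.
\]
The matrix $(I-bg^\top)R$ is again a right inverse of $Q$. By~\eqref{eq:trace}, $\sum_j(c'_j)^\top Rv_j=\nu+\kappa m$, whereas $\sum_j\|c'_j\|_\infty\le\nu+\kappa$. Hence $(c'_j)^\top Rv_j>\lambda\|c'_j\|_\infty$ for some $j$, and $c=c'_j/\|c'_j\|_\infty$ satisfies~\eqref{eq:hyp}.\hfill$\square$
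\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:threshold}.}
All the lower bounds on $\theta$ follow from Proposition~\ref{prop:upper}(B). The system $x^+=x$ shows that $\theta\le1$. The function $\theta$ is nonincreasing in both arguments, because one can add unused inputs, or decoupled states that every mode resets to zero.

For Item~(A), take the $\nu=n$ vertices of a regular simplex inscribed in the unit sphere of $\R^{n-1}$. Here $m=1$ and $\kappa=n-2$. The first condition in Lemma~\ref{lem:frame} allows every $\lambda\in(1,2-2/n)$, which gives the bound.

For the remaining bounds we place rows of a Hadamard matrix on the lines of a finite plane, an idea used in~\citep{WocBet05,FMT12}. Let $q\equiv3\pmod4$ be prime. By~\citet{Pal33}, there is a Hadamard matrix of order $q+1$. Change the signs of its rows so that the first column consists of ones, and delete that column. We obtain $q+1$ vectors in $\{-1,1\}^q$ with pairwise inner products $-1$, whose outer products sum to $(q+1)I$.

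Index the coordinates of $\R^{q^2}$ by the points of the affine plane over the field with $q$ elements. Choose $t$ of its $q+1$ classes of parallel lines. On each chosen line, place the above vectors divided by $\sqrt q$, with zeros elsewhere. Two distinct lines share at most one point, and each class partitions the plane. We thus obtain $\nu=tq(q+1)$ unit vectors with
\[
|v_i^\top v_j|\le1/q\quad(i\ne j),\qquad QQ^\top=(\nu/q^2)I.
\]
Put $r=q^3+q^2+q$. We apply the second condition of Lemma~\ref{lem:frame} three times.

First let $t=2$, so that $d=q^2$, $m=q^2+2q$ and $\kappa=q-1$. Then
\[
\frac{\nu+\kappa m}{\nu+\kappa}=\frac{q^3+3q^2}{2q^2+3q-1}>\frac q2,
\]
and therefore
\begin{equation}\label{eq:b1}
\theta(q^2+1,\,q^2+2q)\le2/q.
\end{equation}

Next let $t=q+1$, so that $\nu=q(q+1)^2$, $d=q^2$, $m=r$ and $\kappa=q-1$. Then
\[
\frac{\nu+\kappa m}{\nu+\kappa}=\frac{q^4+q^3+2q^2}{q^3+2q^2+2q-1}>q-1,
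\]
and therefore
\begin{equation}\label{eq:b2}
\theta(q^2+1,\,r)\le1/(q-1).
\end{equation}

Finally, still with $t=q+1$, the matrix $I-(q^2/\nu)Q^\top Q$ is an orthogonal projection of rank $r$. Its diagonal entries equal $r/\nu$, and its other entries have modulus at most $q/\nu$. Its normalized columns are thus $\nu$ unit vectors spanning a space of dimension $r$, with pairwise inner products of modulus at most $q/r$. For these vectors $d=r$, $m=q^2$ and $\kappa=q^2+q$. Then
\[
\frac{\nu+\kappa m}{\nu+\kappa}=\frac{q^2+q+1}{q+2}>q-1,
\]
and therefore
\begin{equation}\label{eq:b3}
\theta(r+1,\,q^2)\le1/(q-1).
\end{equation}

By the prime number theorem for arithmetic progressions, the ratio of consecutive primes $q\equiv3\pmod4$ tends to $1$. Together with the monotonicity of $\theta$ and the bound $\theta\le1$, inequality~\eqref{eq:b1} now gives~\eqref{eq:order}, inequality~\eqref{eq:b2} gives Item~(B), and inequality~\eqref{eq:b3} gives Item~(C).\hfill$\square$

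\section{Conclusion}\label{sec:conc}

The equivalence between static feedback and feedback with memory, which holds for exponential stabilization of switched linear systems, does not extend to incremental exponential stabilization. In the mode-independent case it fails on an open set of planar single-input systems, and in the mode-dependent case it fails with two modes. In the mode-independent case, the decay rate that guarantees a static solution for any number of modes is, up to an absolute constant, the one at which a linear gain is already guaranteed to work.

Several questions remain open. The modes in Theorem~\ref{thm:threshold} are obtained by compactness, and we have no bound on their number. We have not determined $\theta(n,m)$ exactly for fixed $n\ge2$ and $m$, nor the corresponding threshold for mode-dependent feedback. Continuous-time systems are not covered by our arguments.

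\end{document}
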